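\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\remarks}{\noindent{\bf Remarks.}\par\smallskip}
\newcommand{\qedbox}{\hfill$\Box$\bigskip}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert_2}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\renewcommand{\P}{\mathbf{P}}
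\newcommand{\PM}{\boldsymbol{\Pi}}
\newcommand{\CF}{\mathcal{S}}
\newcommand{\CFt}{\tilde{\mathcal{S}}}
\newcommand{\Ct}{\tilde{C}}

\begin{document}

\title{A Short Proof of Near Oracle Performance for Signal Space CoSaMP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signal Space CoSaMP recovers a signal that is sparse, or block-sparse, in an arbitrary dictionary using only approximate projections. Giryes and Needell showed that under white Gaussian noise its squared error is within a logarithmic factor of that of an oracle that knows the support. We give a short proof of this theorem. The identification and estimation steps, taken together, multiply the excess least-squares loss by at most a fixed factor, whatever the noise may be, and completing a square turns this into an error bound. The proof uses the restricted isometry property only through its definition and has no parameters to tune. It also allows a larger isometry constant and gives a smaller error for long blocks. When the projections return enlarged supports, the original proof uses a hypothesis that its statement omits. We make that hypothesis explicit and show by an example that it cannot be dropped.
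\end{abstract}

\section{Introduction}
\label{sec:intro}

In compressive sensing an unknown signal $\x\in\Real^d$ is to be estimated from
\begin{equation}
\label{eq:measurement}
\y=\M\x+\e,
\end{equation}
where the matrix $\M\in\Real^{m\times d}$ is known and $\e\in\Real^m$ is noise. If $\x$ has at most $k$ nonzero entries and $\M$ has the \textit{Restricted Isometry Property} (RIP), the greedy method CoSaMP~\cite{NT} attains an error of order $\norm{\e}$. For white Gaussian noise of variance $\sigma^2$ it does better, with a squared error of order $k\log(d)\sigma^2$~\cite{GE}.

{\bfseries Signal space methods.} Many signals are sparse only in a redundant dictionary $\D\in\Real^{d\times n}$. For these, Davenport, Needell and Wakin~\cite{DNW} introduced \textit{Signal Space CoSaMP} (SSCoSaMP) and analyzed it under the $\D$-RIP of~\cite{CENR}. A best sparse approximation in $\D$ is hard to compute, so the method selects its supports approximately. Giryes and Needell weakened the requirements on this selection in~\cite{GN1}, and treated Gaussian noise and block sparsity in~\cite{GN}. The main theorem of~\cite{GN} is the subject of this paper.

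\subsection{Block sparsity}

We work with blocks throughout, since ordinary sparsity is the case $B=1$. Split the columns of $\D$ into $N=n/B$ blocks of size $B$. A \textit{support} is a set $S\subseteq\{1,\dots,N\}$ of blocks. We write $V_S$ for the span of the columns in these blocks and $\P_S$ for the orthogonal projection onto $V_S$. A vector is \textit{$k$-block-sparse} if it lies in some $V_S$ with $\abs{S}\le k$.

\begin{defn}
\label{def:rip}
The matrix $\M$ has the block-$\D$-RIP of order $\ell$ with constant $\delta\in[0,1)$ if every $\ell$-block-sparse $\w$ obeys
\begin{equation}
\label{eq:rip}
(1-\delta)\norm{\w}^2\le\norm{\M\w}^2\le(1+\delta)\norm{\w}^2.
\end{equation}
\end{defn}

\begin{defn}
\label{def:proj}
Let $\zeta\ge1$. Two support selection procedures $\CF$ and $\CFt$ form a near-optimal pair with constants $C\ge0$ and $0<\Ct\le1$ if, for every $\z\in\Real^d$, we have $\abs{\CF(\z)}\le\zeta k$, $|\CFt(\z)|\le2\zeta k$ and
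\begin{align}
\label{eq:tail}
\norm{\z-\P_{\CF(\z)}\z}^2&\le C\norm{\z-\vv}^2&&\text{for all $k$-block-sparse $\vv$},\\
\label{eq:head}
\norm{\P_{\CFt(\z)}\z}^2&\ge\Ct\norm{\P_R\z}^2&&\text{for all $R$ with $\abs{R}\le(\zeta+1)k$}.
\end{align}
\end{defn}

These constants are called $C_k$ and $\Ct_{2k}$ in~\cite{GN}. The bound $\Ct\le1$ is no restriction, as one sees by taking for $\z$ a nonzero column of $\D$. Algorithm~\ref{alg} is the method analyzed in~\cite{GN}, where the following guarantee is obtained.

\begin{algorithm}[ht]
\caption{SSCoSaMP with block size $B$}
\label{alg}
\begin{algorithmic}
\REQUIRE $\M$, $\D$, $\y$ and the procedures $\CF$, $\CFt$.
\STATE Start from $T^0=\emptyset$ and $\x^0=\mathbf{0}$.
\FOR{$t=1,2,\dots$}
\STATE Identify: $T_\Delta=\CFt\big(\M^*(\y-\M\x^{t-1})\big)$ and $\tilde T^t=T^{t-1}\cup T_\Delta$.
\STATE Estimate: let $\x_p$ minimize $\norm{\y-\M\vv}$ over $\vv\in V_{\tilde T^t}$.
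\STATE Prune: $T^t=\CF(\x_p)$ and $\x^t=\P_{T^t}\x_p$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\cite[Theorems 1.6 and 1.7]{GN}}]
\label{thm:GN}
Let $\x$ be $k$-block-sparse and let $\e\sim\mathcal N(\mathbf 0,\sigma^2\I_m)$. Let $\M$ have the block-$\D$-RIP of order $(3\zeta+1)k$ with constant $\delta$, and run Algorithm~\ref{alg} with a near-optimal pair. Suppose that for some $\gamma>0$
\begin{equation}
\label{eq:GNcond}
\big(1+\sqrt C\big)^2\left(1-\frac{\Ct}{(1+\gamma)^2}\right)<1
\qquad\text{and}\qquad
\delta<\epsilon_{C,\Ct,\gamma}^2,
\end{equation}
where $\epsilon_{C,\Ct,\gamma}>0$ is the threshold recalled in Section~\ref{sec:conditions}. Then, after a number $t^*$ of iterations that is logarithmic in the signal-to-noise ratio, with high probability
\[
\norm{\x^{t^*}-\x}^2=O\big(Bk\log(n)\sigma^2\big).
\]
\end{thm}

This statement makes three points of~\cite{GN} explicit.

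\smallskip
\noindent{\bfseries 1.} The definition printed in~\cite{GN} asks for~\eqref{eq:head} only when $\abs{R}\le2k$. For $\zeta=1$ this is Definition~\ref{def:proj}. For $\zeta>1$, the proof of Lemma~5.3 there applies~\eqref{eq:head} to the union of $T^{t-1}$ and the true support, which may have $(\zeta+1)k$ blocks. Definition~\ref{def:proj} is thus the hypothesis that the original proof uses, and it matches the one in~\cite{HIS}. With the printed definition the theorem is false (Proposition~\ref{prop:example}).

\smallskip
\noindent{\bfseries 2.} The factor $B$ is absorbed into the $O(\cdot)$ in~\cite[Theorem 1.7]{GN} and appears in the detailed version~\cite[Theorem 4.4]{GN}. Some dependence on $B$ is necessary: if $\M=\D=\I$ and $N=k$, exact projections return $\y$, whose squared error is about $Bk\sigma^2$.

\smallskip
\noindent{\bfseries 3.} The number of iterations, which~\cite{GN} calls constant, is given there as $\lceil\log(\norm{\x}/\norm{\e})/\log(1/\rho)\rceil$ for a contraction factor $\rho$. This reduces the initial error only to $\norm{\e}$. To reach the stated accuracy, $\norm{\e}$ should be replaced by that accuracy, as is done below.

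\subsection{Our contribution}

We give a short and self-contained proof of the following explicit form of Theorem~\ref{thm:GN}. Set
\begin{equation}
\label{eq:constants}
\kappa=\frac{1+\delta}{1-\delta},\qquad
\rho=\big(1+\sqrt C\big)\sqrt{\kappa-\Ct},\qquad
\eta=\frac{2\big(1+\sqrt C\big)}{\sqrt{1-\delta}},\qquad
s=\min\big\{N,\lfloor(3\zeta+1)k\rfloor\big\}.
\end{equation}

\begin{thm}
\label{thm:main}
In the setting of Theorem~\ref{thm:GN}, assume $\rho<1$ in place of~\eqref{eq:GNcond}. Given $u>0$, put
\begin{equation}
\label{eq:Lambda}
\Lambda=2Bs+4\log\binom Ns+4u,
\end{equation}
and let $t^*$ be the least integer $t\ge1$ with $\rho^t\norm{\x}\le\sigma\sqrt\Lambda$. Then with probability at least $1-\exp(-u)$,
\begin{equation}
\label{eq:main}
\norm{\x^t-\x}^2\le\left(1+\frac{\eta}{1-\rho}\right)^2\Lambda\sigma^2\qquad\text{for all } t\ge t^*.
\end{equation}
\end{thm}

\remarks

\noindent{\bfseries 1.} Condition~\eqref{eq:GNcond} implies $\rho<1$ (Lemma~\ref{lem:conditions}). For $\beta>0$, the choice $u=\beta\log n$ gives failure probability at most $n^{-\beta}$ and
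\[
\Lambda\le(3\zeta+1)k\,(2B+4\log n)+4\beta\log n .
\]
Hence Theorem~\ref{thm:main} contains Theorem~\ref{thm:GN}, with $Bk\log n$ improved to $Bk+k\log n$. To obtain the smaller failure probability $2n^{-\beta}/(3\zeta Bk)!$ of~\cite[Theorem 4.4]{GN}, where $3\zeta Bk\le n$, add $\log\big((3\zeta Bk)!\big)$ to $u$. This keeps $\Lambda=O(Bk\log n)$.

\smallskip
\noindent{\bfseries 2.} The condition $\rho<1$ can be much weaker than~\eqref{eq:GNcond}. For $C=\Ct=1$ it reads $\delta<1/9$, whereas $\epsilon^2_{1,1,\gamma}$ increases to $1/225$ as $\gamma\to0$.

\medskip
{\bfseries Relation to earlier proofs.} The proofs in~\cite{GN1,GN} pass through the component of the error orthogonal to $V_{\tilde T^t}$. One lemma bounds this component after identification, and another bounds the least-squares error in terms of it. Both rest on operator norm estimates for $\P_S(\I-\M^*\M)\P_{S'}$, and the first involves four auxiliary parameters. The most concise version of this argument that we know is that of Hegde, Indyk and Schmidt~\cite[Lemma 10 and Theorem 13]{HIS}, for coordinate supports and bounded noise. The same division into two estimates is used in~\cite{CZ} for nonlinear losses and in~\cite{TG} for exact projections onto unions of subspaces.

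Our proof needs neither the orthogonal component nor the operator norm estimates. It replaces the two lemmas by the single inequality~\eqref{eq:contraction}, which has no noise term, and the noise is then handled once, by completing a square. On the probabilistic side, Markov's inequality replaces the concentration of measure theorem used in~\cite{GN}.

The tools are classical. Comparing the gain of a gradient step with the gap in the objective goes back to Polyak~\cite{Polyak}. It was applied to greedy sparse approximation in~\cite{SSZ}, and to matching pursuit with inexact atom selection in~\cite{LKTJ}. The closest use we know is the analysis of two-stage hard thresholding by Jain, Tewari and Kar~\cite{JTK}, which relies on exact thresholding of coordinates. Our observation is that~\eqref{eq:head} is exactly what this comparison needs in an arbitrary dictionary. The passage from the loss to the error is a variant of the usual ``basic inequality'' for least squares, the noise bound is the standard union bound for $\chi^2$ variables, and the pruning estimate is the one in~\cite{NT,GN}. The order $Bk+k\log N$ is familiar from group-sparse regression~\cite{LPTV}; see also~\cite{TG}.

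\subsection{Organization}

Sections~\ref{sec:notation} and~\ref{sec:oracle} introduce the two quantities we track, the excess loss and the noise level. In Section~\ref{sec:results} we derive Theorem~\ref{thm:main} from an iteration invariant and a noise bound, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:example} contains the example concerning Definition~\ref{def:proj} and is not needed for the proof. We conclude in Section~\ref{sec:conclusion}.

\section{Notation and the Excess Loss}
\label{sec:notation}

Fix a support $T$ with $\abs{T}\le k$ and $\x\in V_T$. In iteration $t$, every vector to which we apply the RIP lies in $V_{T\cup\tilde T^t}$. Since $|T\cup\tilde T^t|\le k+\zeta k+2\zeta k$, all such vectors are $s$-block-sparse and obey~\eqref{eq:rip}.

The \textit{excess loss} of $\vv\in\Real^d$ is
\[
f(\vv)=\norm{\y-\M\vv}^2-\norm{\e}^2 .
\]
It satisfies $f(\x)=0$ and may be negative elsewhere. Expanding the square gives
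\begin{equation}
\label{eq:expand}
f(\vv+\w)=f(\vv)-2\ip{\M^*(\y-\M\vv)}{\w}+\norm{\M\w}^2 .
\end{equation}

\section{The Oracle Estimator and the Noise Level}
\label{sec:oracle}

Let $\PM_S$ be the orthogonal projection of $\Real^m$ onto $\M V_S$. The oracle estimator $\hat\x_O$ minimizes $f$ over $V_T$, so $\M(\hat\x_O-\x)=\PM_T\e$. By~\eqref{eq:rip}, its mean squared error is $\sigma^2\dim V_T$ up to a factor between $1/(1+\delta)$ and $1/(1-\delta)$; compare~\cite[Section 3]{GN}. The algorithm does not know $T$, so we measure the noise by the worst case over supports,
\begin{equation}
\label{eq:nu}
\nu=\max_{\abs{S}=s}\norm{\PM_S\e}.
\end{equation}
If $\w\in V_S$ with $\abs{S}=s$, then $\abs{\ip{\e}{\M\w}}=\abs{\ip{\PM_S\e}{\M\w}}\le\nu\norm{\M\w}$. Taking $\vv=\x$ in~\eqref{eq:expand} therefore gives
\begin{equation}
\label{eq:basic}
\abs{f(\x+\w)-\norm{\M\w}^2}\le2\nu\norm{\M\w}\qquad\text{for all $s$-block-sparse $\w$}.
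\end{equation}

\section{Main Results}
\label{sec:results}

\subsection{Theorem Conditions}
\label{sec:conditions}

We first check that the condition $\rho<1$ covers the whole range of Theorem~\ref{thm:GN}. This serves only to compare the two statements. Write $A=(1+\sqrt C)^2$ and $c=\sqrt{\Ct}/(1+\gamma)$. The analysis in~\cite[Section 5.2]{GN} requires $p(\sqrt\delta)<0$, where
\[
p(\tau)=A\Big(1-\big(c-(1+c)\tau\big)^2\Big)-(1-\tau^2).
\]
The first inequality in~\eqref{eq:GNcond} says that $p(0)<0$, and $\epsilon_{C,\Ct,\gamma}$ is the first positive root of $p$.

\begin{lem}
\label{lem:conditions}
Condition~\eqref{eq:GNcond} implies $\rho<1$.
\end{lem}

{\em Proof:} Since $p\big(c/(1+c)\big)>0$, we have $\sqrt\delta<\epsilon_{C,\Ct,\gamma}<c/(1+c)$. Thus $\omega=(1+c)\sqrt\delta$ lies in $[0,c]$, and $(c-\omega)^2\le c^2-\omega^2\le c^2-(1+c^2)\delta$. From $p(\sqrt\delta)<0$ and $c^2\le\Ct$ we obtain
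\[
1-\delta>A\big(1-(c-\omega)^2\big)\ge A\big(1+\delta-c^2(1-\delta)\big)\ge(1-\delta)\rho^2 .
\]
\qedbox

\subsection{Near-Oracle Guarantees}

The deterministic part of the argument is the following iteration invariant, valid for every noise vector.

\begin{thm}
\label{thm:invariant}
Let $\x$ be $k$-block-sparse, let $\M$ have the block-$\D$-RIP of order $(3\zeta+1)k$ with constant $\delta$, and run Algorithm~\ref{alg} with a near-optimal pair. Then for every $\e\in\Real^m$ and $t\ge1$,
\[
\norm{\x^t-\x}\le\rho\norm{\x^{t-1}-\x}+\eta\nu .
\]
\end{thm}

The distribution of the noise matters only through $\nu$.

\begin{lem}
\label{lem:noise}
If $\e\sim\mathcal N(\mathbf 0,\sigma^2\I_m)$ and $\Lambda$ is given by~\eqref{eq:Lambda}, then $\nu\le\sigma\sqrt\Lambda$ with probability at least $1-\exp(-u)$.
\end{lem}

{\em Proof of Theorem~\ref{thm:main}:} Iterating Theorem~\ref{thm:invariant} from $\x^0=\mathbf 0$ gives
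\begin{equation}
\label{eq:unrolled}
\norm{\x^t-\x}\le\rho^t\norm{\x}+\frac{\eta\nu}{1-\rho}.
\end{equation}
For $t\ge t^*$ the first term is at most $\sigma\sqrt\Lambda$, and Lemma~\ref{lem:noise} bounds the second.
\qedbox

Since $\nu\le\norm{\e}$, inequality~\eqref{eq:unrolled} also gives the bounded-noise guarantee of~\cite{GN1}, again with Definition~\ref{def:proj}.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}

For a fixed $S$ with $\abs{S}=s$, the variable $\norm{\PM_S\e}^2/\sigma^2$ is a sum of the squares of at most $Bs$ independent standard normal variables. Each such variable $\xi$ has $\E\exp(\xi^2/4)=\sqrt2$. Bounding the maximum over $S$ by the sum,
\[
\E\exp\left(\frac{\nu^2}{4\sigma^2}\right)\le\binom Ns2^{Bs/2}\le\exp\left(\frac\Lambda4-u\right).
\]
The claim follows from Markov's inequality.
\qedbox

\subsection{Proof of Theorem~\ref{thm:invariant}}

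Put $\g=\M^*(\y-\M\x^{t-1})$, $\h=\x-\x^{t-1}$ and $R=T\cup T^{t-1}$, so that $\h\in V_R$ and $\abs{R}\le(\zeta+1)k$. We use~\eqref{eq:expand} twice with $\vv=\x^{t-1}$.

First take $\w=\P_{T_\Delta}\g/(1+\delta)$. The point $\x^{t-1}+\w$ lies in $V_{\tilde T^t}$, over which $\x_p$ minimizes $f$. So the upper bound in~\eqref{eq:rip} gives
\begin{equation}
\label{eq:gain}
f(\x_p)\le f(\x^{t-1}+\w)\le f(\x^{t-1})-\frac{\norm{\P_{T_\Delta}\g}^2}{1+\delta}.
\end{equation}
Next take $\w=\h$. Since $f(\x)=0$, the lower bound in~\eqref{eq:rip} gives
\begin{equation}
\label{eq:gap}
f(\x^{t-1})=2\ip{\g}{\h}-\norm{\M\h}^2\le2\norm{\P_R\g}\norm{\h}-(1-\delta)\norm{\h}^2\le\frac{\norm{\P_R\g}^2}{1-\delta}.
\end{equation}
By~\eqref{eq:head} we have $\norm{\P_{T_\Delta}\g}^2\ge\Ct\norm{\P_R\g}^2$, so \eqref{eq:gain} and~\eqref{eq:gap} combine into
\begin{equation}
\label{eq:contraction}
f(\x_p)\le q\,f(\x^{t-1}),\qquad q=1-\Ct/\kappa\in[0,1].
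\end{equation}

Now let $a=\norm{\M(\x_p-\x)}$ and $b=\norm{\M\h}$. Applying~\eqref{eq:basic} on both sides of~\eqref{eq:contraction} gives $a^2-2\nu a\le q(b^2+2\nu b)$. Adding $\nu^2$ and using $q\le\sqrt q$, we get
\[
(a-\nu)^2\le(\sqrt q\,b+\nu)^2,\qquad\text{hence}\qquad a\le\sqrt q\,b+2\nu .
\]
By~\eqref{eq:rip} and $q\kappa=\kappa-\Ct$, it follows that
\[
\norm{\x_p-\x}\le\sqrt{\kappa-\Ct}\,\norm{\h}+\frac{2\nu}{\sqrt{1-\delta}}.
\]
Finally, \eqref{eq:tail} with $\z=\x_p$ and $\vv=\x$ gives $\norm{\x^t-\x_p}\le\sqrt C\norm{\x_p-\x}$. Therefore
\[
\norm{\x^t-\x}\le\big(1+\sqrt C\big)\norm{\x_p-\x}\le\rho\norm{\h}+\eta\nu .
\]
\qedbox

\section{An example with enlarged supports}
\label{sec:example}

We show that Theorem~\ref{thm:GN} fails if~\eqref{eq:head} is required only for $\abs{R}\le2k$. In the example $\delta=0$, $C=1$ and $\Ct=0.9$, so~\eqref{eq:GNcond} holds with $\gamma=0.05$. Yet the error does not tend to zero with $\sigma$.

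\begin{prop}
\label{prop:example}
Let $k=B=1$, $\zeta=2$, $m=d=n\ge4$ and $\M=\I$. There exist a dictionary, a $1$-sparse signal $\x$ and procedures $\CF$, $\CFt$ with the following properties. The procedures satisfy Definition~\ref{def:proj} with $C=1$ and $\Ct=0.9$, except that~\eqref{eq:head} is restricted to $\abs{R}\le2$. With probability tending to $1$ as $\sigma\to0$, we have $\norm{\x^t-\x}^2\ge5$ for all $t$.
\end{prop}

{\em Proof:} Let $\x=(10,10,1,2,0,\dots,0)^*$, and let $\D$ be the identity matrix with its fourth column replaced by $\x$. Put $G=\{1,2\}$ and $H=\{1,2,3\}$. Let $\CF(\z)=G$ whenever this choice satisfies~\eqref{eq:tail}, and let $\CFt(\z)=H$ whenever this choice satisfies the restricted form of~\eqref{eq:head}. At all other inputs let the procedures return optimal supports of sizes $1$ and $2$, respectively. They then have the required properties by construction.

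The choices $H$, $G$ and $H$, respectively, satisfy their inequalities strictly at the following three inputs.
\begin{itemize}
\item At $\z=\x$ we have $\norm{\P_H\z}^2=201>0.9\cdot205=0.9\norm{\z}^2$.
\item At $\z=\P_H\x$ we have $\norm{\z-\P_G\z}^2=1$. The squared distance from $\z$ to $V_{\{j\}}$ is $804/205$ for $j=4$, and at least $101$ for $j\ne4$.
\item At $\z=\x-\P_G\x$ we have $\norm{\P_H\z}^2=1$. For $\abs{R}=2$, the value $\norm{\P_R\z}^2$ is at most $1$ if $4\notin R$, equals $1+16/204$ if $R=\{3,4\}$, and is at most $25/105$ otherwise. Each of these is less than $1/0.9$.
\end{itemize}
By continuity there is an $r>0$ such that $\norm{\e}<r$ implies $\CFt(\y)=H$, $\CF(\P_H\y)=G$ and $\CFt(\y-\P_G\y)=H$. In that case, by induction, every iteration has $\tilde T^t=H$, $\x_p=\P_H\y$, $T^t=G$ and $\x^t=\P_G\y$. Hence $\norm{\x^t-\x}^2\ge\norm{\x-\P_G\x}^2=5$. The probability that $\norm{\e}<r$ tends to $1$ as $\sigma\to0$.
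\qedbox

\section{Conclusion}
\label{sec:conclusion}

The near-oracle guarantee for SSCoSaMP, for sparse and block-sparse signals alike, follows from one contraction of the excess loss. The upper RIP bound says how much the selected blocks gain, the lower bound says how much there is to gain, and near-optimality of the selection links the two. The noise enters afterwards, through a single maximum of $\chi^2$ variables. The resulting condition for convergence is
\[
\big(1+\sqrt C\big)^2\left(\frac{1+\delta}{1-\delta}-\Ct\right)<1 .
\]
As in~\cite{GN}, near-optimal procedures are assumed to be available. Constructing efficient ones for highly coherent dictionaries is a separate problem, which we have not addressed.

\begin{thebibliography}{99}

\bibitem{CENR}
E.~J. Cand\`es, Y.~C. Eldar, D.~Needell, P.~Randall, Compressed sensing with coherent and redundant dictionaries, Appl. Comput. Harmon. Anal. 31 (2011) 59--73.

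\bibitem{CZ}
F.~Chen, B.~Zhou, Technical report: A generalized matching pursuit approach for graph-structured sparsity, arXiv:1612.03364 (2016).

\bibitem{DNW}
M.~A. Davenport, D.~Needell, M.~B. Wakin, Signal space CoSaMP for sparse recovery with redundant dictionaries, IEEE Trans. Inf. Theory 59 (2013). arXiv:1208.0353.

\bibitem{GE}
R.~Giryes, M.~Elad, RIP-based near-oracle performance guarantees for SP, CoSaMP, and IHT, IEEE Trans. Signal Process. 60 (2012). arXiv:1005.4539.

\bibitem{GN1}
R.~Giryes, D.~Needell, Greedy signal space methods for incoherence and beyond, Appl. Comput. Harmon. Anal. 39 (2015). arXiv:1309.2676.

\bibitem{GN}
R.~Giryes, D.~Needell, Near oracle performance and block analysis of signal space greedy methods, J. Approx. Theory 194 (2015). arXiv:1402.2601. Statement numbers refer to the arXiv version.

\bibitem{HIS}
C.~Hegde, P.~Indyk, L.~Schmidt, Approximation algorithms for model-based compressive sensing, IEEE Trans. Inf. Theory 61 (2015). arXiv:1406.1579.

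\bibitem{JTK}
P.~Jain, A.~Tewari, P.~Kar, On iterative hard thresholding methods for high-dimensional M-estimation, in: Advances in Neural Information Processing Systems 27, 2014. arXiv:1410.5137.

\bibitem{LKTJ}
F.~Locatello, R.~Khanna, M.~Tschannen, M.~Jaggi, A unified optimization view on generalized matching pursuit and Frank--Wolfe, in: Proc. AISTATS, 2017. arXiv:1702.06457.

\bibitem{LPTV}
K.~Lounici, M.~Pontil, S.~van~de~Geer, A.~B. Tsybakov, Oracle inequalities and optimal inference under group sparsity, Ann. Statist. 39 (2011). arXiv:1007.1771.

\bibitem{NT}
D.~Needell, J.~A. Tropp, CoSaMP: Iterative signal recovery from incomplete and inaccurate samples, Appl. Comput. Harmon. Anal. 26 (2009) 301--321.

\bibitem{Polyak}
B.~T. Polyak, Gradient methods for the minimisation of functionals, USSR Comput. Math. Math. Phys. 3 (1963) 864--878.

\bibitem{SSZ}
S.~Shalev-Shwartz, N.~Srebro, T.~Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010) 2807--2832.

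\bibitem{TG}
T.~Tirer, R.~Giryes, Generalizing CoSaMP to signals from a union of low dimensional linear subspaces, Appl. Comput. Harmon. Anal. 49 (2020). arXiv:1703.01920.

\end{thebibliography}

\end{document}
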